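\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\bE{\mathbb{E}}
\def\cF{\mathcal{F}}
\def\cN{\mathcal{N}}

\title{A Multiscale Entropy Estimator is Adaptively Near Minimax Rate-Optimal at Every Smooth Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the local minimax risk of differential entropy estimation at every density in a H\"older ball of smoothness $s\in(0,2]$. The result extends to a family of classes of arbitrary smoothness on the torus and on $\mathbb{R}^d$. The risk is an explicit functional of the distribution of $f(X)$, with one term for each order of the Taylor expansion of the entropy. Order two gives the classical rate for densities bounded away from zero, infinite order gives the worst case rate $n^{-s/(s+d)}$, and infinitely many of the orders in between are needed. One estimator attains this risk at all densities simultaneously without knowing the smoothness. It is also asymptotically efficient under nearly minimal conditions.
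\end{abstract}

\section{Introduction}

Entropy and mutual information are routinely estimated from data in feature selection, independent component analysis and the natural sciences. For continuous variables the basic task is the following. Given independent observations $X_1,\dots,X_n$ from a density $f$ on the torus $[0,1)^d$ or on $\mathbb{R}^d$, estimate
\[
h(f)=-\int f(x)\ln f(x)\,dx .
\]

Two minimax rates are known for $s$-H\"older densities on the torus. If $f$ is bounded away from zero, the root mean squared error is $n^{-4s/(4s+d)}+n^{-1/2}$ \cite{BM,KP,Laurent}. If $f$ may vanish and $s\le2$, it is $n^{-s/(s+d)}+n^{-1/2}$ up to logarithmic factors \cite{HJWW}. Jiao, Gao and Han \cite{JGH} proved that the Kozachenko--Leonenko nearest neighbor estimator attains the second rate without knowing $s$. The two rates are far apart: the parametric rate needs $s\ge d/4$ in the first case and $s\ge d$ in the second.

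Many densities are at neither extreme. A long line of work therefore limits how often $f$ is small and derives upper bounds from that assumption \cite{HM,TvdM,SP,DF,BSY}. As noted in \cite{JGH}, these bounds generally lack matching lower bounds. The closest results since then concern worst cases over particular tail classes. Rapidly decaying tails are treated in \cite{HJWW}, Zhao and Lai \cite{ZL} obtain nearly matching bounds for polynomial tails when $s=2$, and further lower bounds appear in \cite{GL22}.

We ask how hard the problem is \emph{at a given density}. The benchmark is the local minimax risk
\begin{equation}\label{eq:local}
R_n(f)=\inf_{\hat h}\sup_{g\in\cN_n(f)}\left(\bE_g(\hat h-h(g))^2\right)^{1/2},
\end{equation}
where $\cN_n(f)$ is a shrinking neighborhood of $f$. Questions of this type have been answered for goodness-of-fit testing \cite{VV,BW,CC}. We know of no earlier answer for differential entropy.

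An informal calculation suggests the result. Suppose that $f\approx t$ on a region of probability $\mu$, and that $f$ varies there on the length scale $t^\kappa$. For a H\"older ball, $\kappa=1/s$. A cube of that size receives about $\nu=nt^{1+\kappa d}$ observations. Fill the region with bumps of relative width $\omega\le1$ and random relative heights of order $\omega^s$. There are $(n\mu/\nu)\omega^{-d}$ bumps, each with signal-to-noise ratio $\nu\omega^{2s+d}$. Two height distributions with the same first $m-1$ moments cannot be distinguished if
\[
(n\mu/\nu)\,\omega^{-d}\,(\nu\omega^{2s+d})^m\lesssim1 ,
\]
while the resulting entropies differ by about $\mu\omega^{sm}$. We prove that the worst choice of $t$, $m$ and $\omega$ determines $R_n(f)$.

\subsection{Main Contribution}

\begin{definition}\label{def:class}
Let $s,\kappa>0$ and $L\ge1$. The class $\cF(s,\kappa,L)$ consists of the continuous densities $f\le L$ such that, whenever $f(x)>0$, the function
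\[
F_x(v)=f(x+f(x)^\kappa v)/f(x)
\]
has $C^s$ norm at most $L$ on $\{\|v\|\le1/L\}$. On $\mathbb{R}^d$ we also require $\bE\|X\|^{1/L}\le L$.
\end{definition}

For $s\le2$ and $\kappa=1/s$, these are the H\"older balls of \cite{JGH}, up to a change of radius (Appendix~\ref{app:holder}). For $s>2$ and $\kappa=1/s$, they are flat H\"older classes of the kind studied in \cite{RSH}. The smoothness assumption of \cite{BSY} corresponds to arbitrarily small $\kappa$. Gaussian and Student densities satisfy the definition for all $s$ and $\kappa$, with a suitable $L$.

Let $\mu_f(t)=\mathbb{P}(f(X)\le t)$, where $X\sim f$. For integers $m\ge2$ put
\[
a_m=\frac{sm}{2sm+d(m-1)},\qquad
\Gamma_m(n,\mu,t)=\mu\min\Big\{1,\big[n\mu\,(nt^{1+\kappa d})^{m-1}\big]^{-a_m}\Big\},
\]
with $\Gamma_m=0$ if $\mu=0$, and define
\begin{equation}\label{eq:Psi}
\Psi_n(f)=\sup_{t>0}\ \sup_{m\ge2}\ \Gamma_m(n,\mu_f(t),t).
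\end{equation}
Throughout, $\Lambda=\lceil\log_2n\rceil$.

\begin{theorem}\label{thm:upper}
Fix an integer $q\ge0$. There is an estimator $\hat h_n$, whose construction uses only $n,d,q$, with the following property. For all $0<s\le q+1$, $\kappa>0$, $L\ge1$, all sufficiently large $n$ and all $f\in\cF(s,\kappa,L)$,
\[
\left(\bE_f\Big(\hat h_n+\frac1n\sum_{i=1}^n\ln f(X_i)\Big)^2\right)^{1/2}
\le C\left(\Lambda^2\,\Psi_{n/\Lambda^{A}}(f)+(n\Lambda)^{-1/2}\right).
\]
Here $A=24+9d/(s\wedge1)$, and $C$ depends only on $s,\kappa,L,d,q$.
\end{theorem}

The neighborhood in \eqref{eq:local} is
\[
\cN_n(f)=\left\{g\in\cF(s,\kappa,L'):\ \Lambda^{-2}f\le g\le2f,\ \ \|g-f\|_1\le\Lambda^{-1}\right\},
\]
where $L'$ is any sufficiently large constant depending on $s,\kappa,L,d$.

\begin{theorem}\label{thm:lower}
For all sufficiently large $n$ and all $f\in\cF(s,\kappa,L)$,
\[
R_n(f)\ge c\,\Lambda^{-10}\left(\Psi_{n\Lambda^{A'}}(f)+n^{-1/2}\right).
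\]
Here $A'=4+2d/s$, and $c>0$ depends only on $s,\kappa,L,d$.
\end{theorem}

The two bounds match up to logarithmic factors in the risk and in the sample size.

\begin{corollary}\label{cor:match}
There is a constant $C$ such that, for all large $n$ and all $f\in\cF(s,\kappa,L)$,
\[
\Lambda^{-C}\left(\Psi_{n\Lambda^C}(f)+n^{-1/2}\right)\le R_n(f)\le\Lambda^{C}\left(\Psi_{n/\Lambda^C}(f)+n^{-1/2}\right).
\]
If $s\le q+1$, then $\hat h_n$ attains the upper bound on all the neighborhoods $\cN_n(f)$ at once.
\end{corollary}

For a fixed density, one number determines the best exponent that is valid for all large $n$. It is
\[
\beta(f)=\liminf_{t\to0}\frac{\ln\mu_f(t)}{\ln t}\in(0,\infty].
\]

\begin{corollary}\label{cor:fixed}
For every $f\in\cF(s,\kappa,L)$,
\[
\liminf_{n\to\infty}\frac{\ln(1/R_n(f))}{\ln n}=\theta:=\min\left\{\frac12,\ \frac{4s}{4s+d},\ \frac{\beta(f)}{1+\kappa d}\right\}.
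\]
If $\mu_f(t)\asymp t^\beta$ as $t\to0$, then $R_n(f)$ equals $n^{-\theta}$ up to logarithmic factors. If $d/4<s\le q+1$ and $\beta(f)>(1+\kappa d)/2$, then $\sqrt n(\hat h_n-h(f))$ converges in law to $N(0,\mathsf{Var}\ln f(X))$.
\end{corollary}

The orders $2<m<\infty$ appear when the density is small on a large set without being close to zero on the scale that $n$ observations can resolve. The simplest example is a lower bound that decreases with $n$.

\begin{corollary}\label{cor:floor}
Let $s\le2$, $s<d/2$, $b>0$ and $b_*=s/(s+d)$. Consider the densities $f\ge n^{-b}$ in an $s$-H\"older ball of sufficiently large radius on the torus. Up to logarithmic factors, their minimax risk is $n^{-\theta(b)}$, where $\theta(b)=b_*$ for $b>b_*$, and
\[
\theta(b)=\min\left\{\frac12,\ \frac{4s}{4s+d},\ \min_{m\ge2}\Big(b+a_m\big[1-b+(m-1)(1-b/b_*)\big]\Big)\right\}
\]
for $b<b_*$. This function has infinitely many linear pieces. It tends to $2s/(2s+d)$ as $b\uparrow b_*$, and so it jumps at $b_*$.
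\end{corollary}

\begin{remark}
The jump reflects the fact that $\Psi_n(f)$ can fall by a power of $n$ when $n$ increases by a logarithmic factor. This is why Corollary~\ref{cor:match} has logarithms in the sample size. We have not optimized their powers, and we make no claim about the practical performance of $\hat h_n$.
\end{remark}

These results add to the literature in three ways.
\begin{itemize}
\item They identify what must be assumed about small values of the density: only $\mu_f$ matters, and it matters through \eqref{eq:Psi}. With $\kappa=1/s$, Corollary~\ref{cor:fixed} gives the exponent of \cite{BM} at $\beta=\infty$, that of \cite{HJWW,JGH} at $\beta=1$, and that of \cite{ZL} at $s=2$, $\beta\le1$. As a new example, let $s=2$ and let $f$ vanish quadratically on a submanifold of the torus of codimension $j$, and nowhere else. The third exponent is then $(2+j)/(2+d)$, compared with $2/(2+d)$ in the worst case.

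\item The adaptation result of \cite{JGH} matches the worst case risk of each H\"older ball. Theorem~\ref{thm:upper} matches the local risk of each density, with $s,\kappa,L$ and $\mu_f$ all unknown.

\item The limiting variance in Corollary~\ref{cor:fixed} is the efficiency bound \cite{BSY}, and neither threshold in its hypothesis can be lowered. If $\kappa$ can be taken arbitrarily small, it suffices to have $s>d/4$ and a finite moment of order above $d$. The efficiency theorem of \cite{BSY} assumes $s>d/2$.
\end{itemize}

Several tools are borrowed. Estimating $\int f^m$ by discarding some products of resolution levels goes back to Kerkyacharian and Picard \cite{KP} and Tchetgen et al.\ \cite{TLRV}. We apply this idea to logarithmically many orders, inside a nearest neighbor type partition, with a separate truncation for each level of the density. The truncation is selected by a Goldenshluger--Lepski rule \cite{GL11}; see \cite{MTR} for Lepski's method applied to smooth functionals. The lower bound uses moment matching, as in \cite{LNS,WY,HJWW}.

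Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two theorems, and Section~\ref{sec:future} lists open questions. The lemmas and corollaries are proved in the appendices.

\subsection{Notations}

Constants $c,C$, those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, and the meaning of ``large $n$'' depend only on $s,\kappa,L,L',d,q$. The exceptions are Corollaries~\ref{cor:fixed} and~\ref{cor:floor}, where they may also depend on $f$ and $b$ respectively. We always take $n$ large. An event has \emph{overwhelming probability} if its complement has probability $o(n^{-j})$ for every $j$, uniformly in $f$. We write $P(B)=\int_Bf$ and $a\wedge b=\min\{a,b\}$. Dyadic cubes are half open and have side at most $1$.

The function $\Gamma_m$ is nondecreasing and concave in $\mu$, and nonincreasing in $n$ and $t$. The sequence $a_m$ decreases strictly to $s/(2s+d)$. Letting $m\to\infty$ in \eqref{eq:Psi} gives
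\begin{equation}\label{eq:hard}
\Psi_n(f)\ge\mu_f(t)\qquad\text{whenever } nt^{1+\kappa d}<1 .
\end{equation}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

We begin with the properties of the class that both proofs use.

\begin{lemma}\label{lem:basic}
Let $f\in\cF(s,\kappa,L)$.
\begin{itemize}
\item[(a)] Let $f(x)>0$, and let $B\ni x$ be a cube of side $wf(x)^\kappa$ with $w\le c$. Then $|f/f(x)-1|\lesssim w^{s\wedge1}$ on $B$. On each subcube of relative side $2^{-j}$, the function $f/f(x)$ is within $O((2^{-j}w)^s)$ of a polynomial of degree less than $s$.
\item[(b)] We have $\mu_f(t)\lesssim t^c$ and $\bE\ln^4f(X)\lesssim1$. For every Borel set $U$ and $i=1,2$,
\[
\int_Uf\,(1+|\ln f|)^i\lesssim\Lambda^iP(U)+n^{-2}.
\]
\end{itemize}
\end{lemma}

\subsection{Construction of the estimator}

Put $n_0=n/\Lambda^3$ and $k=\Lambda^{20}$. Reserve $\lceil2n/\Lambda\rceil$ observations, and call the other $n_1$ the main sample. By drawing independent Poisson sample sizes, form $\Lambda^2+1$ independent Poisson processes of intensity $n_0f$ from the reserve. One is the pilot, and the others form $\Lambda$ blocks of $\Lambda$ processes. If the reserve runs out, output $0$. With overwhelming probability it does not, so we treat it as unlimited in the analysis.

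\paragraph{Cells.} Let $N_B$ be the number of pilot points in $B$. Take the maximal dyadic cubes with $N_B\le k$. Those with $N_B\ge2^{-d-1}k$ and side at least $2^{-\Lambda}$ are called \emph{cells}. For a cell $B$ of side $\ell$, set
\[
p_B=N_B/n_0,\qquad \hat f=p_B/\ell^d\ \text{ on }B.
\]
Set $\hat f=1$ on the set $O$ of points that lie in no cell.

Rescale each cell to the unit cube, and let $g_B=f/\hat f-1$ in these coordinates. Define
\[
\Theta_B=\int_{[0,1)^d}\big[(1+g_B)\ln(1+g_B)-g_B\big],\qquad
T_\ell=\sum_{B\text{ of side }\ell}p_B\Theta_B,\qquad
\pi_\ell=\sum_{B\text{ of side }\ell}p_B .
\]
Since $\int_Bf\ln(f/\hat f)=p_B\Theta_B+P(B)-p_B$, we have the identity
\begin{equation}\label{eq:identity}
h(f)=-\int f\ln\hat f-1+\sum_\ell(\pi_\ell-T_\ell)+\int_Of\,(1-\ln f).
\end{equation}
At most $\Lambda+1$ sides $\ell$ occur. It remains to estimate each $T_\ell$.

\paragraph{Higher order terms.} Let $\Pi_j$ be the orthogonal projection of $L^2([0,1)^d)$ onto the functions that are polynomials of degree at most $q$ on each dyadic cube of side $2^{-j}$. Put $D_0=\Pi_0$ and $D_j=\Pi_j-\Pi_{j-1}$. These are orthogonal projections. They are uniformly bounded on $L^\infty$, and their kernels satisfy $\int D_j(x,y)^2dy\lesssim2^{dj}$.

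Fix a block. In the coordinates of $B$, its $i$-th process is a Poisson process $\Phi_i$ of intensity $N_B(1+g_B)$. Given the pilot,
\[
\hat g_{i,j}(x)=\frac1{N_B}\sum_{y\in\Phi_i}D_j(x,y)-(D_j1)(x)
\]
is therefore unbiased for $D_jg_B(x)$. For $0\le J\le\Lambda^2$, let
\[
\mathcal{I}_m(J)=\Big\{(j_1,\dots,j_m)\in\{0,\dots,\Lambda^2\}^m:\ \sum_ij_i-\max_ij_i\le J\Big\},
\]
\[
\hat\Theta_{B,J}=\sum_{m=2}^{\Lambda}\frac{(-1)^m}{m(m-1)}\sum_{\mathbf j\in\mathcal{I}_m(J)}\int\prod_{i=1}^m\hat g_{i,j_i},
\qquad S_{\ell,J}=\sum_{B\text{ of side }\ell}p_B\hat\Theta_{B,J}.
\]
Let $\hat T_{\ell,J}$ be a median of $S_{\ell,J}$ over the $\Lambda$ blocks.

\paragraph{Choice of $J$.} Put $\sigma_{\ell,J}=\Lambda^{-2}(2^{dJ}\pi_\ell/n)^{1/2}$. For each $\ell$, let $\hat J$ minimize
\begin{equation}\label{eq:GL}
V_\ell(J)=\max_{J'\ge J}\big(|\hat T_{\ell,J}-\hat T_{\ell,J'}|-4\sigma_{\ell,J'}\big)_++4\sigma_{\ell,J},
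\end{equation}
and let $\hat T_\ell$ be the point of $[0,\pi_\ell]$ closest to $\hat T_{\ell,\hat J}$. The estimator is
\[
\hat h_n=-\frac1{n_1}\sum_{\text{main sample}}\ln\hat f(X_i)-1+\sum_\ell(\pi_\ell-\hat T_\ell).
\]

\subsection{Upper bound on the bias of $S_{\ell,J}$}

The following quantities are used only in the analysis:
\[
\rho=\Lambda^{-9},\quad \bar n=n/\Lambda^A,\quad \varepsilon=\Psi_{\bar n}(f),\quad
t_\ell=\frac{k}{n_0\ell^d},\quad
w_\ell=\frac{\ell}{t_\ell^\kappa}=\Big(\frac{\Lambda^{23}}{n\,t_\ell^{1+\kappa d}}\Big)^{1/d}.
\]
Call a side $\ell$, and every cell with this side, \emph{regular} if $w_\ell^{s\wedge1}\le\rho$. Equivalently, $t_\ell\ge t_*$, where $t_*^{1+\kappa d}=\Lambda^{A-1}/n$. Since $\bar n(2t_*)^{1+\kappa d}<1$, inequality \eqref{eq:hard} gives
\begin{equation}\label{eq:lowmass}
\mu_f(2t_*)\le\varepsilon .
\end{equation}

\begin{lemma}\label{lem:cells}
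With overwhelming probability the following hold.
\begin{itemize}
\item[(a)] Every cell satisfies $P(B)=(1+O(\rho))p_B$.
\item[(b)] On a regular cell of side $\ell$ we have $f\le2t_\ell$ and $\|g_B\|_\infty\lesssim\rho$. Moreover $\|g_B-\Pi_jg_B\|_\infty\lesssim(2^{-j}w_\ell)^s$ for all $j\ge0$.
\item[(c)] Every point with $f(x)>2t_*$ lies in a regular cell.
\end{itemize}
\end{lemma}

We condition on a pilot with these properties. Let $B$ be a regular cell of side $\ell$, and write $g=g_B$, $w=w_\ell$. Then $w^s\le\rho$ and
\begin{equation}\label{eq:details}
\|D_0g\|_\infty\le C\rho,\qquad \|D_jg\|_\infty\le C\rho\,(w^s/\rho)\,2^{-js}\quad(j\ge1).
\end{equation}

We have $\Theta_B=\sum_{m\ge2}\frac{(-1)^m}{m(m-1)}\int g^m$. Dropping the terms with $m>\Lambda$ and replacing $g$ by $\Pi_{\Lambda^2}g$ changes this by $O((C\rho)^\Lambda+2^{-s\Lambda^2})=O(1/n)$. The result differs from $\bE\hat\Theta_{B,J}$ only through the tuples $\mathbf j\notin\mathcal{I}_m(J)$.

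Such a tuple has $r\ge2$ nonzero entries. Its largest entry is at least $1/r$ times its sum, so $\sum_ij_i\ge(J+1)r/(r-1)$. By \eqref{eq:details},
\[
\Big|\int\prod_iD_{j_i}g\Big|\le(C\rho)^m(w^s/\rho)^r\,2^{-s(J+1)r/(r-1)} .
\]
There are at most $(\Lambda^2+1)^m$ tuples, and $\sum_{m\ge2}(C\rho(\Lambda^2+1))^m\le1$. Summing over the cells gives
\begin{equation}\label{eq:bias}
|\bE S_{\ell,J}-T_\ell|\le b_{\ell,J}+\sigma_{\ell,0},\qquad
b_{\ell,J}:=\pi_\ell\max_{2\le r\le\Lambda}(w^s/\rho)^r\,2^{-s(J+1)r/(r-1)} .
\end{equation}
Here $\sigma_{\ell,0}$ absorbs the error $O(\pi_\ell/n)$, because $\pi_\ell\le2$.

\subsection{Upper bound on $|\hat T_\ell-T_\ell|$}

The variance bound is proved in Appendix~\ref{app:var}.

\begin{lemma}\label{lem:var}
For regular $\ell$ and all $J$, $\mathsf{Var}(S_{\ell,J})\lesssim\sigma_{\ell,J}^2/\Lambda$.
\end{lemma}

By Chebyshev's inequality, $S_{\ell,J}$ deviates from its mean by more than $\sigma_{\ell,J}$ with probability at most $C/\Lambda$. The median does so with probability at most $2^\Lambda(C/\Lambda)^{\Lambda/2}$. Hence, with overwhelming probability,
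\[
|\hat T_{\ell,J}-T_\ell|\le b_{\ell,J}+2\sigma_{\ell,J}\qquad\text{for all regular $\ell$ and all $J$}.
\]
Since $b_{\ell,J}$ decreases and $\sigma_{\ell,J}$ increases in $J$, this implies $V_\ell(J)\le2b_{\ell,J}+4\sigma_{\ell,J}$. Definition \eqref{eq:GL} gives
\[
|\hat T_{\ell,\hat J}-\hat T_{\ell,J}|\le V_\ell(\hat J)+V_\ell(J)\le2V_\ell(J).
\]
Also $T_\ell\in[0,\pi_\ell]$, because $0\le\Theta_B\lesssim\rho^2$. Therefore
\begin{equation}\label{eq:oracle}
|\hat T_\ell-T_\ell|\le\min_J\,(5b_{\ell,J}+10\sigma_{\ell,J}).
\end{equation}

We now compare the right side with $\varepsilon$. Suppose $\pi_\ell>0$, and put
\[
t=2t_\ell,\qquad\mu=\mu_f(t),\qquad\nu=\bar nt^{1+\kappa d},\qquad W_r=\bar n\mu\nu^{r-1}.
\]
Lemma~\ref{lem:cells} gives $\mu\ge\pi_\ell/2\ge1/n$, and the choice of $A$ gives $w^s/\rho\le\nu^{-s/d}$. Let $J$ be the largest nonnegative integer with $2^{dJ}\le n\varepsilon^2/\mu$, or $J=0$ if there is none. Then $J\le\Lambda^2$ and
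\[
\sigma_{\ell,J}\le2\Lambda^{-2}(\varepsilon+n^{-1/2}).
\]

If $\varepsilon\ge\mu$, then $b_{\ell,J}\le\pi_\ell\le2\varepsilon$. If $\varepsilon<\mu$, then \eqref{eq:Psi} gives $W_r\ge(\mu/\varepsilon)^{1/a_r}$ for every $r\ge2$. We also have $2^{d(J+1)}\ge\bar n\varepsilon^2/\mu$ and $1/a_r-2=d(r-1)/(sr)$. So in this case too,
\[
b_{\ell,J}\le2\mu\max_r\big[W_r(\varepsilon/\mu)^2\big]^{-\frac{sr}{d(r-1)}}\le2\varepsilon .
\]
Summing \eqref{eq:oracle} over the sides yields
\begin{equation}\label{eq:regular}
\sum_{\ell\text{ regular}}|\hat T_\ell-T_\ell|\lesssim\Lambda\varepsilon+\Lambda^{-1}n^{-1/2}.
\end{equation}

\subsection{Upper bound on the remaining terms}

Let $U$ be the complement of the union of the regular cells. By Lemma~\ref{lem:cells}(c) and \eqref{eq:lowmass}, $P(U)\le\varepsilon$. We always have $f\le L$ and $|\ln\hat f|\lesssim\Lambda$. Thus every cell satisfies $0\le p_B\Theta_B\lesssim\Lambda P(B)$. Using $0\le\hat T_\ell\le\pi_\ell$ and Lemma~\ref{lem:basic}(b), we get
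\begin{equation}\label{eq:irregular}
\sum_{\ell\text{ not regular}}|\hat T_\ell-T_\ell|+\int_Of\,|1-\ln f|\lesssim\Lambda\varepsilon+n^{-2}.
\end{equation}

By \eqref{eq:identity}, the quantity $\hat h_n+n_1^{-1}\sum_{\text{main}}\ln f(X_i)$ is the sum of the errors bounded in \eqref{eq:regular} and \eqref{eq:irregular} and the centered average of $\ln(f/\hat f)$ over the main sample. The conditional standard deviation of that average is at most
\[
\Big(\frac1{n_1}\int f\ln^2(f/\hat f)\Big)^{1/2}
\lesssim\Big(\frac{\rho^2+\Lambda^2\varepsilon+n^{-2}}{n}\Big)^{1/2}
\lesssim\rho n^{-1/2}+\Lambda^2\varepsilon .
\]
Replacing the average of $\ln f$ over the main sample by its average over all observations costs $O((1/n_1-1/n)^{1/2})=O((n\Lambda)^{-1/2})$ in $L^2$. The exceptional events contribute $o(1/n)$, because $|\hat h_n|\lesssim\Lambda^3$ always and $\bE\ln^4f(X)\lesssim1$. This proves Theorem~\ref{thm:upper}.

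\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

\subsection{The parametric term}

Lemma~\ref{lem:basic} gives $\sup f\gtrsim1$, and hence a cube of side $\asymp1$ on which $f\asymp1$. Let $\phi$ be a fixed nonzero smooth function with integral zero, rescaled to this cube. For $0\le z\le2c/\Lambda$, the density $f_z=f+z\phi$ lies in $\cN_n(f)$, and
\[
-\frac{d^2}{dz^2}h(f_z)=\int\frac{\phi^2}{f_z}\gtrsim1 .
\]
Let $\eta=n^{-1/2}$. It follows that $|h(f_{z+\eta})-h(f_z)|\gtrsim\eta/\Lambda$ for at least one of $z=0$ and $z=c/\Lambda$. The Kullback--Leibler divergence between the two product measures is $O(1)$. Le Cam's two point method gives
\begin{equation}\label{eq:param}
R_n(f)\gtrsim\Lambda^{-1}n^{-1/2}.
\end{equation}

\subsection{Construction of two priors}

Put $\tilde n=n\Lambda^{A'}$ and $\Psi=\Psi_{\tilde n}(f)$. By \eqref{eq:param} we may assume $\Psi\ge n^{-1/2}$. Choose $m\ge2$ and $t_0\le L$ with $\Gamma_m(\tilde n,\mu_f(t_0),t_0)\ge\Psi/2$. Lemma~\ref{lem:basic}(b) gives $\mu_f(n^{-C})\le1/n$. So there is a $t\in[n^{-C},t_0]$ with
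\[
P(t/2<f\le t)\gtrsim\mu_f(t_0)/\Lambda .
\]

Let $\ell$ be the largest power of two not exceeding $ct^\kappa$. Consider the dyadic cubes of side $\ell$ that meet $\{t/2<f\le t\}$. If $c$ is small, then $t/4\le f\le2t$ on these cubes. Let $\mu$ be $t$ times their total volume. Then $\mu_f(t_0)/\Lambda\lesssim\mu\le4$, and the monotonicity and concavity of $\Gamma_m$ give
\begin{equation}\label{eq:level}
\Gamma_m(\tilde n,\mu,t)\gtrsim\Psi/\Lambda .
\end{equation}

Put $\nu=nt^{1+\kappa d}$. We choose $M$ disjoint cubes of side $\omega\ell$, an amplitude $\delta$ and an order $m'$, according to the size of $\nu$.

\begin{enumerate}
\item \emph{Case $\nu>1$.} Let $W=n\mu\nu^{m-1}$. Since $n\mu\ge nt\ell^d\gtrsim\nu$, we have $W\gtrsim1$. Let $\omega$ be the largest power of two not exceeding $c_0W^{-1/(2sm+d(m-1))}$. The constant $c_0$ is small and independent of $m$, so $\omega\le1$. Subdivide all the cubes into cubes of side $\omega\ell$. Put $\delta=\omega^s/(2\Lambda)$ and $m'=m$.

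\item \emph{Case $\nu\le1$.} There are $M_0\ge n\mu\gtrsim\sqrt n/\Lambda$ cubes. Keep $M=\lfloor M_0/(16\Lambda)\rfloor$ of them. Put $\omega=1$, $\delta=1-\Lambda^{-2}$ and $m'=\Lambda$.
\end{enumerate}

Fix a smooth $\zeta:\mathbb{R}^d\to[0,1]$ that vanishes on $[1/4,3/4]^d$ and equals $1$ outside $[1/8,7/8]^d$. Fix an integer $K\ge\max\{s,1/\kappa\}$. Let $\psi_j$ be the function $1-\zeta^K$ rescaled to the $j$-th cube. For $y\in[0,\delta]^M$, set
\[
\chi=1-\sum_{j=1}^My_j\psi_j,\qquad g=f\chi,\qquad Z=\int g .
\]

\begin{lemma}\label{lem:member}
For every $y\in[0,\delta]^M$, we have $Z\in[1/2,1]$ and $g/Z\in\cN_n(f)$.
\end{lemma}

Under prior $i\in\{0,1\}$, the $y_j$ are independent with the following law. With probability $1/2$, $y_j=0$. Otherwise $y_j=\delta(1+\cos\vartheta)/2$, where $\vartheta$ is uniform on $\{(2u+i)\pi/m':u=0,\dots,m'-1\}$.

Let $\Delta_r=\bE_0y_1^r-\bE_1y_1^r$. The expansion $((1+\cos\vartheta)/2)^r=4^{-r}\sum_{|l|\le r}\binom{2r}{r+l}\cos l\vartheta$ gives
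\[
\Delta_r=(\delta/4)^r\sum_{l\text{ an odd multiple of }m'}\binom{2r}{r+l}.
\]
Consequently,
\begin{equation}\label{eq:moments}
\Delta_r=0\quad(r<m'),\qquad (\delta/4)^r\binom{2r}{r+m'}\le\Delta_r\le\delta^r/2\quad(r\ge m').
\end{equation}

\subsection{Upper bound on the $\chi^2$-divergence}

Suppose that we observe a Poisson process of intensity $4ng$. On the $j$-th cube, let $\mathcal L_y$ be its likelihood ratio at $y_j=y$ with respect to $y_j=0$. Under the latter law,
\[
\bE\mathcal L_y\mathcal L_{y'}=e^{\lambda yy'},\qquad\lambda=4n\int f\psi_j^2,\qquad
\lambda\delta^2\le\gamma:=8nt\delta^2(\omega\ell)^d .
\]
Each mixture likelihood ratio is at least $1/2$, because of the atom at zero. By \eqref{eq:moments}, the $\chi^2$-divergence between the two mixtures on this cube is at most
\[
2\sum_r\frac{\lambda^r\Delta_r^2}{r!}\le\frac{e^\gamma\gamma^{m'}}{m'!}.
\]

In Case 1, $\gamma\le2\nu\omega^{2s+d}$ and $M\lesssim(n\mu/\nu)\omega^{-d}$. Hence, for $c_0$ small,
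\[
M\gamma^m\le C2^mW\omega^{2sm+d(m-1)}\le C2^mc_0^{2sm}\le1/100 .
\]
In particular $\gamma\le1$. In Case 2, $\gamma\le8$ and $M\le n^C$, so $Me^\gamma\gamma^\Lambda/\Lambda!\to0$.

In both cases the divergences of the cubes add up to at most $1/50$. The cubes are independent, and the two laws agree outside them. Thus the mixtures have $\chi^2$-divergence at most $e^{1/50}-1$ and total variation distance at most $1/4$.

\subsection{Lower bound on the entropy gap}

Let $H=-\int g\ln g$, so that $h(g/Z)=H/Z+\ln Z$. Since $\Delta_1=0$, quantities that are affine in $y$ have the same mean under both priors. This applies to $Z$ and to $\int g\ln f$. The series $(1-v)\ln(1-v)=-v+\sum_{r\ge2}v^r/(r(r-1))$ then gives
\[
G:=\bE_1H-\bE_0H=\sum_{r\ge2}\frac{\Delta_r}{r(r-1)}\sum_j\int f\psi_j^r .
\]
All terms are nonnegative, and $\sum_j\int f\psi_j^r\gtrsim Mt(\omega\ell)^d$ uniformly in $r$.

In Case 1, keep only the term $r=m$. Since $A'a_m\ge2$,
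\[
G\ge c\mu\,m^{-2}(\delta/4)^m\ge\mu\Lambda^{-2m}W^{-a_m}\ge\Gamma_m(\tilde n,\mu,t).
\]
In Case 2, keep only the term $r=\Lambda^2$. Then $\delta^r\ge1/4$ and
\[
4^{-r}\binom{2r}{r+\Lambda}\ge4^{-r}\binom{2r}{r}\Big(1-\frac1\Lambda\Big)^\Lambda\ge\frac1{8\Lambda}.
\]
Hence $G\gtrsim\Lambda^{-6}\mu\ge\Lambda^{-6}\Gamma_m(\tilde n,\mu,t)$. By \eqref{eq:level}, in both cases
\begin{equation}\label{eq:gap}
G\gtrsim\Lambda^{-7}\Psi .
\end{equation}

On the cubes, $|\ln g|\lesssim\Lambda$. So each cube contributes to $H$, and to $Z$, an independent term with range $O(\Lambda t\delta(\omega\ell)^d)$. Under either prior,
\[
\mathsf{Var}(H)+\mathsf{Var}(Z)\lesssim\Lambda^2\mu\gamma/n\lesssim\Lambda^2/n .
\]
By Lemmas~\ref{lem:basic}(b) and~\ref{lem:member}, $|H|\lesssim1$. Therefore, under prior $i$, the entropy $h(g/Z)$ is within $O(\Lambda n^{-1/2})$ in $L^2$ of
\[
h_i=\bE_iH/\bE Z+\ln\bE Z,\qquad\text{where}\quad h_1-h_0\ge G .
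\]

Suppose that $G\ge\Lambda^2n^{-1/2}$ and that some estimator has root mean squared error at most $G/100$ on $\cN_n(f)$. With overwhelming probability the Poisson process has at least $n$ points, and $n$ of them chosen at random form a sample from $g/Z$. Apply the estimator to this sample and compare it with $(h_0+h_1)/2$. By Chebyshev's inequality, this test errs with probability less than $1/10$ under each prior. That contradicts the total variation bound, so $R_n(f)\ge G/100$.

If instead $G<\Lambda^2n^{-1/2}$, then \eqref{eq:param} gives $R_n(f)\gtrsim\Lambda^{-3}G$. In either case, \eqref{eq:param} and \eqref{eq:gap} prove Theorem~\ref{thm:lower}.

\section{Future directions}\label{sec:future}

For $s>2$, a H\"older density may vanish quadratically. It then satisfies Definition~\ref{def:class} only with $\kappa\ge1/2$, and that class is larger than the H\"older ball. Our results do not determine the local risk within the H\"older ball at such a density. We expect it to depend on the geometry of the zero set as well as on $\mu_f$.

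The logarithmic factors in Corollary~\ref{cor:match} are not sharp. A finer analysis should describe the window around $b=b_*$ in which the exponent of Corollary~\ref{cor:floor} jumps.

It is also natural to look for the analogue of \eqref{eq:Psi} for divergences and mutual information, and for a practical estimator with the guarantee of Theorem~\ref{thm:upper}.

\appendix

\section{Relation to the H\"older ball}\label{app:holder}

Let $j=\lceil s\rceil-1$. The $C^s$ seminorm of a function is the H\"older constant, with exponent $s-j$, of its $j$-th differential. The $C^s$ norm is the maximum of this seminorm and the supremum norms of the differentials of orders $0,\dots,j$. Functions on the torus are extended periodically. The H\"older ball of \cite{JGH} consists of the periodic functions with seminorm at most $L$.

\begin{lemma}\label{lem:holder}
Let $s\le2$. On the torus, every density in the H\"older ball of radius $L$ belongs to $\cF(s,1/s,C)$, and every member of $\cF(s,1/s,L)$ belongs to the H\"older ball of radius $C$.
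\end{lemma}

\emph{Proof.} If $f$ has seminorm at most $L$, then so does $F_x$, and $F_x(0)=1$. When $s>1$, the inequality $0\le F_x(v)\le1+\nabla F_x(0)\cdot v+L$ for unit vectors $v$ gives $\|\nabla F_x(0)\|\le1+L$. Thus $F_x$ has bounded $C^s$ norm on the unit ball. In particular $f\ge f(x)/2$ on a ball of radius $cf(x)^{1/s}$, which forces $f\lesssim1$.

Conversely, let $f\in\cF(s,1/s,L)$. If $f(y)=0$, Lemma~\ref{lem:basic}(a) gives $f(x)\lesssim\|x-y\|^s$ for all $x$. So when $s>1$, the gradient exists everywhere and $\|\nabla f\|\lesssim f^{1-1/s}$. Now let $f(x)\ge f(y)$. If $\|x-y\|\le f(x)^{1/s}/L$, the H\"older inequality for $x,y$ follows from Definition~\ref{def:class}. Otherwise $f(x)\lesssim\|x-y\|^s$. This suffices for $s\le1$, and for $s>1$ it gives $\|\nabla f(x)\|+\|\nabla f(y)\|\lesssim\|x-y\|^{s-1}$. \hfill$\square$

\section{Variance upper bound in Theorem~\ref{thm:upper}}\label{app:var}

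We prove Lemma~\ref{lem:var}. Fix a regular cell $B$, write $g=g_B$, and let $e_{i,j}=\hat g_{i,j}-D_jg$. These centered random functions are independent across $i$. The intensity of $\Phi_i$ is at most $2N_B$, and $N_B\asymp k$. So for every $x$ and every $F\in L^2$,
\begin{equation}\label{eq:noise}
\bE e_{i,j}(x)^2\le\frac{C2^{dj}}k,\qquad
\bE\Big(\int Fe_{i,j}\Big)^2\le\frac Ck\|D_jF\|_2^2\le\frac Ck\|F\|_2^2 .
\end{equation}

For $\mathbf j\in\mathcal{I}_m(J)$, expand
\[
\int\prod_i\hat g_{i,j_i}-\int\prod_iD_{j_i}g
=\sum_{\emptyset\ne I\subseteq\{1,\dots,m\}}\int\prod_{i\notin I}D_{j_i}g\prod_{i\in I}e_{i,j_i}.
\]
For a given $I$, choose $i_*\in I$ with the largest $j_i$. Then
\[
\sum_{i\in I\setminus\{i_*\}}j_i\le\sum_ij_i-\max_ij_i\le J .
\]
Apply the second bound in \eqref{eq:noise} to the factor $i_*$, conditionally on the others. Then apply the first bound to the other factors in $I$, and \eqref{eq:details} to the factors outside $I$. Since $1/k\le\rho^2$, the term indexed by $I$ has second moment at most
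\[
(C\rho)^{2(m-|I|)}(C/k)^{|I|}2^{dJ}\le(C\rho)^{2m}2^{dJ}.
\]
The triangle inequality in $L^2$ now gives
\[
\mathsf{Var}(\hat\Theta_{B,J})^{1/2}\le2^{dJ/2}\sum_{m\ge2}\big(2C\rho(\Lambda^2+1)\big)^m\lesssim\Lambda^{-14}2^{dJ/2}.
\]
Given the pilot, different cells are independent, and $p_B\le k/n_0=\Lambda^{23}/n$. Hence
\[
\mathsf{Var}(S_{\ell,J})\lesssim\Lambda^{-28}2^{dJ}\cdot\frac{\Lambda^{23}\pi_\ell}{n}=\frac{\sigma_{\ell,J}^2}\Lambda .
\]

\section{Proof of lemmas and corollaries}

\subsection{Proof of Lemma~\ref{lem:basic}}

Part (a) is Taylor's theorem for $F_x$. For part (b), $\mu_f(t)\le t$ on the torus. On $\mathbb{R}^d$, Markov's inequality gives $\mu_f(t)\le CtR^d+LR^{-1/L}$ for every $R>0$, and we take $R=t^{-1/(2d)}$. Since also $f\le L$, the variable $|\ln f(X)|$ has an exponential tail, uniformly over the class. This bounds its moments. The last claim follows by splitting $U$ according to whether $|\ln f|\le C\Lambda$.

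\subsection{Proof of Lemma~\ref{lem:cells}}

Write $\lambda_B=n_0P(B)$. We first show that, with overwhelming probability, all dyadic cubes of side at least $2^{-\Lambda}$ satisfy
\begin{equation}\label{eq:counts}
|N_B-\lambda_B|\le\rho\max\{\lambda_B,k\}.
\end{equation}
For each side, at most $n$ cubes have $\lambda_B>1$. By Bernstein's inequality, each violates \eqref{eq:counts} with probability at most $2e^{-\rho^2k/4}=2e^{-\Lambda^2/4}$. A cube with $\lambda_B\le1$ violates it with probability at most $\lambda_B/(\Lambda^{11})!$, and the $\lambda_B$ of a given side sum to $n_0$. A union bound proves the claim.

Part (a) follows from \eqref{eq:counts}, since cells have $N_B\asymp k$.

For part (b), continuity gives a point $x\in B$ with $f(x)=P(B)/\ell^d$. By (a), $f(x)=(1+O(\rho))\hat f(x)$, and $2^{-d-1}t_\ell\le\hat f(x)\le t_\ell$. Thus $\ell\asymp w_\ell f(x)^\kappa$, and Lemma~\ref{lem:basic}(a) gives all three assertions.

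For part (c), let $f(x)>2t_*$. Let $B'$ be the largest dyadic cube containing $x$ whose side $\ell'$ satisfies $n_0f(x)\ell'^d\le2^{d+2}k$. Since $f\le L$ and $n_0t_*/k\to\infty$, we have $2^{-\Lambda}<\ell'<1$ and $n_0f(x)\ell'^d>4k$. Moreover $\ell'/f(x)^\kappa\lesssim\rho^{1/(s\wedge1)}$, so $f=(1+O(\rho))f(x)$ on $B'$.

By \eqref{eq:counts}, $N_{B'}>k$, while the cube of side $2^{-\Lambda}$ containing $x$ has count at most $k$. So the maximal cube $B\ni x$ with $N_B\le k$ is a proper subcube of $B'$, with side $\ell\ge2^{-\Lambda}$. Its parent has count above $k$, and $f$ is nearly constant on the parent. Hence $N_B\ge(1-O(\rho))2^{-d}k$, and $B$ is a cell. Finally $t_\ell\ge\hat f(x)=(1+O(\rho))f(x)\ge t_*$, so $B$ is regular.

\subsection{Proof of Lemma~\ref{lem:member}}

In Case 1, $1-Z\le\delta\le1/(2\Lambda)$. In Case 2, $1-Z\le2Mt\ell^d\le\mu/(8\Lambda)\le1/(2\Lambda)$. Since $\Lambda^{-2}\le\chi\le1$, we obtain
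\[
\Lambda^{-2}f\le g/Z\le2f,\qquad\|g/Z-f\|_1\le2(1-Z)\le\Lambda^{-1}.
\]
Boundedness and the moment condition follow from $g/Z\le2f$.

Division by $Z$ changes the smoothness condition only by constants, so it suffices to check it for $g$. At a point with $g(x)>0$,
\[
\frac{g(x+g(x)^\kappa v)}{g(x)}=F_x(\chi(x)^\kappa v)\cdot\frac{\chi(x+g(x)^\kappa v)}{\chi(x)} .
\]
We show that both factors have bounded $C^s$ norm on $\{\|v\|\le c\}$. For the first this holds because $\chi(x)\le1$. The second equals $1$ unless the corresponding ball meets one of the cubes. If it does, Lemma~\ref{lem:basic}(a) gives $f(x)\asymp t$, so $g(x)^\kappa\asymp\ell\chi(x)^\kappa$. Put $\tilde\chi(v)=\chi(\ell v)$.

In Case 1, $1-\tilde\chi$ is a sum of disjointly supported bumps of width $\omega$ and height at most $\omega^s$. So $\tilde\chi$ has bounded $C^s$ norm. Since $\chi\ge1/2$, the claim follows.

In Case 2, $\tilde\chi$ is a translate of $1-y_j+y_j\zeta^K$ on the $j$-th cube. For $1\le|\alpha|\le K$,
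\[
|\partial^\alpha\tilde\chi|\lesssim y_j\zeta^{K-|\alpha|}\le\tilde\chi^{\,1-|\alpha|/K}.
\]
In particular $\tilde\chi^{1/K}$ is Lipschitz. Thus $\tilde\chi\asymp\chi(x)$ within distance $c\chi(x)^{1/K}$ of $x/\ell$. As $\chi(x)^\kappa\le\chi(x)^{1/K}$, the derivatives of the second factor of order $|\alpha|\le K$ are $O(\chi(x)^{|\alpha|(\kappa-1/K)})=O(1)$. Since $K\ge s$, the claim follows.

\subsection{Proof of Corollary~\ref{cor:match}}

The lower bound is Theorem~\ref{thm:lower}. If $g\in\cN_n(f)$, then $\mu_g(t)\le2\mu_f(\Lambda^2t)$. Hence $\Psi_N(g)\le2\Psi_{N/\Lambda^{2(1+\kappa d)}}(f)$ for every $N>0$. Apply Theorem~\ref{thm:upper} to $g$, with $L'$ in place of $L$, and use $\mathsf{Var}_g\ln g(X)\lesssim1$.

\subsection{Proof of Corollary~\ref{cor:fixed}}

Suppose that $\mu_f(t)\lesssim t^\beta$, which holds for every $0<\beta<\beta(f)$. Put $\tau=n^{-1/(1+\kappa d)}$. The terms of \eqref{eq:Psi} with $t\le\tau$ are $O(\tau^\beta)$, and those with $t\ge1$ are at most $n^{-ma_m}$. For $\tau\le t\le1$ they are at most a constant times
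\[
t^\beta\big[nt^\beta(nt^{1+\kappa d})^{m-1}\big]^{-a_m}.
\]
This is a power of $t$, so it is largest at an endpoint. The endpoint values are $n^{-ma_m}$ and $\tau^{\beta(1-a_m)}n^{-a_m}\le\max\{\tau^\beta,1/n\}$. The sequence $ma_m$ increases for $m\ge2$, and $2a_2=4s/(4s+d)$. Thus
\begin{equation}\label{eq:power}
\Psi_n(f)\lesssim n^{-4s/(4s+d)}+n^{-\beta/(1+\kappa d)}.
\end{equation}

In the other direction, the choice $t=L$, $m=2$ and inequality \eqref{eq:hard} give
\[
\Psi_n(f)\gtrsim n^{-4s/(4s+d)}+\mu_f(\tau/2).
\]
With Corollary~\ref{cor:match}, this settles the case $\mu_f(t)\asymp t^\beta$ and the case $\beta(f)=\infty$.

For general finite $\beta(f)$, take $t_i\to0$ with $\mu_f(t_i)=t_i^{\beta(f)+o(1)}$. Let $n_i$ be the largest $n$ with $n\Lambda^{A'}t_i^{1+\kappa d}<1$. Theorem~\ref{thm:lower} and \eqref{eq:hard} give $R_{n_i}(f)\ge n_i^{-\beta(f)/(1+\kappa d)-o(1)}$. This completes the proof of the formula for the $\liminf$.

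Under the conditions of the last assertion, \eqref{eq:power} shows that the bound in Theorem~\ref{thm:upper} is $o(n^{-1/2})$. The central limit theorem for $n^{-1}\sum_i\ln f(X_i)$ gives the stated limit.

\subsection{Proof of Corollary~\ref{cor:floor}}

By Lemma~\ref{lem:holder}, both theorems apply with $\kappa=1/s$. Write
\[
\theta_m(b)=b+a_m\big[1-b+(m-1)(1-b/b_*)\big].
\]

For the upper bound, $\mu_f(t)\le t\wedge1$ on the torus. So \eqref{eq:power} holds uniformly with $\beta=1$, which covers $b>b_*$. Let $b<b_*$. Then $\mu_f(t)=0$ for $t<n^{-b}$, and the same endpoint argument on $[n^{-b},1]$ gives
\[
\Psi_{n/\Lambda^A}(f)\le(n/\Lambda^A)^{-4s/(4s+d)}+\sup_{m\ge2}\Lambda^{Am}n^{-\theta_m(b)} .
\]
Since $\theta_m(b)$ grows linearly in $m$, only boundedly many $m$ matter in the supremum.

For the lower bound, fix a smooth density $f_0$ that vanishes on half of the torus, and let $f=(1-t)f_0+t$. Then $\mu_f(t)\ge t/2$. Take $t=\Lambda^2n^{-b}$ if $b<b_*$, and $t=(2n\Lambda^{A'})^{-b_*}$ if $b>b_*$. In both cases, every member of $\cN_n(f)$ is at least $n^{-b}$ and lies in a H\"older ball of fixed radius. Theorem~\ref{thm:lower} gives the claimed rate, using the levels $t$ and $\sup f$ in \eqref{eq:Psi}.

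Finally, $\theta_m(b_*)=b_*+a_m(1-b_*)$ decreases strictly to $2s/(2s+d)$. For $b\le b_*$ we also have $\theta_m(b)\ge b+(1-b)s/(2s+d)$. Hence $\min_m\theta_m(b)\to2s/(2s+d)$ as $b\uparrow b_*$. When $s<d/2$, this limit is below both $1/2$ and $4s/(4s+d)$. No finite set of the lines $\theta_m$ attains it, so $\theta$ has infinitely many linear pieces.

\end{document}
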